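# Convergence of Large-Population PBIL to Local Optima from Almost Every Initial Vector, for All but Finitely Many Selection Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the population based incremental learning algorithm (PBIL) on an arbitrary injective function of $l$ bits, when the best $\mu$ out of $\lambda$ individuals are selected. For the infinite-population system, with any selection ratio $\rho\in(0,1)$ and any learning rate $\alpha\in(0,1]$, we prove that every orbit converges. Among all the fixed points in $[0,1]^l$, the stable ones are exactly the local optima. If $\rho$ lies outside a finite set of algebraic numbers depending only on $l$, then almost every orbit converges to a local optimum. For these ratios and almost every initial vector, the random algorithm converges to a local optimum with probability $1-O(e^{-c\lambda/\alpha})$, provided that $\lambda$ is large and $\mu/\lambda$ is close to $\rho$. The constant $c$ and the thresholds depend on the initial vector. Under the same conditions PBIL converges to the global optimum of every injective unimodal function.

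## 1. Introduction

Estimation of distribution algorithms [1] search by sampling a probability model and refitting it to the best samples. One of the simplest is the population based incremental learning algorithm (PBIL) [2], whose model is a vector of independent bit probabilities. With learning rate $\alpha=1$ it becomes the univariate marginal distribution algorithm (UMDA).

A basic question is where this vector ends up. González, Lozano, and Larrañaga [3] considered the expected update when $\mu=1$ individual is selected. Their main theorem says that a vertex of the cube $[0,1]^l$ is a stable fixed point precisely when it is a local optimum. They inferred that PBIL with small $\alpha$ converges only to local optima, and left the case $\mu>1$ open.

That inference needs more than an analysis of the vertices. An orbit might never settle down, or it might approach a fixed point that is not a vertex. The random algorithm must also be controlled for an infinite time.

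We settle these three points for large populations. For every injective function we prove the following.

- In the infinite-population system every orbit converges, and the local optima are the only stable fixed points in the whole cube. This holds for all selection ratios $\rho\in(0,1)$, for all $\alpha\in(0,1]$, and for the differential equation obtained as $\alpha\to0$ (Theorem 2).
- If $\rho$ avoids a finite set $E_l$ of algebraic numbers, almost every orbit of that system converges to a local optimum (Theorem 3).
- The classification of the vertices in [3] holds for all finite $1\le\mu<\lambda$. It extends to all the fixed points in the cube when $\lambda$ is large and $\mu/\lambda$ is near a ratio outside $E_l$ (Theorem 4).
- For such populations and almost every initial vector, the random algorithm converges to a local optimum except with exponentially small probability. How large $\lambda$ must be depends on the initial vector (Theorem 1 and Corollary 1).

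Section 2 fixes the notation and section 3 discusses earlier work. Section 4 defines the dynamical systems. Section 5 relates them to the random algorithm, and section 6 determines their orbits. Section 7 lists what remains open.

## 2. The population based incremental learning algorithm

Let $\Omega=\{0,1\}^l$, $n=2^l$, and $Q=[0,1]^l$. As in [3], we minimize an injective function $f:\Omega\to\mathbb R$. A function with ties is covered if the algorithm breaks them by a fixed order. We list $\Omega$ from best to worst, so that $f(y_1)<\dots<f(y_n)$. For $p\in Q$ put

$$q_x(p)=\prod_{m=1}^l p_m^{x_m}(1-p_m)^{1-x_m},\qquad b_k(p)=\sum_{j\le k}q_{y_j}(p),\qquad b_0=0 .$$

The parameters of PBIL are integers $1\le\mu<\lambda$ and a rate $\alpha\in(0,1]$. At step $t$ it draws $\lambda$ independent individuals from the distribution $q(p^{(t)})$, computes the mean $\overline Y^{(t)}$ of the $\mu$ best, and sets

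$$p^{(t+1)}=(1-\alpha)p^{(t)}+\alpha\overline Y^{(t)} .\tag{1}$$

There is no mutation, and the probabilities are not kept away from 0 and 1.

**Definition 1.** A point of $\Omega$ is a *local optimum* if it is better than its $l$ Hamming neighbors. The function is *unimodal* if it has only one local optimum.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. "Null" and "almost every" refer to Lebesgue measure.

## 3. Earlier mathematical analyses of the algorithm

Höhfeld and Rudolph [4] proved convergence to the optimum, in expectation, on linear functions. Many runtime bounds have since been obtained for particular classes of functions; see the survey [5]. For arbitrary functions, the stability of local optima is studied in [3] and, for UMDA with binary tournaments, in [6]. In [7] the closely related cross-entropy method with a constant rate is shown to converge to a vertex, without showing that this vertex is a local optimum. In [8] global convergence under truncation selection is proved for a model that reproduces the dependencies of the function.

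Rastegar and Hariri state convergence to local optima in the limit $\alpha\to0$, for PBIL [9] and for the compact genetic algorithm [10]. The same limit is considered in [11]. The global step in [10, Theorem 3] deduces that the vector field is a gradient from its continuity, which is not valid in dimension two or more. We have not checked the proofs of [9, 11], and we use none of these three papers.

The closest earlier result is the quantile improvement theorem of Ollivier, Arnold, Auger, and Hansen [12], extended to all step sizes up to 1 by Akimoto and Ollivier [13]. It says that, with truncation selection and an infinite population, a quantile of $f$ improves monotonically. It does not say that the probability vector converges, nor what its limit is. Lemma 3 below is a quantitative form of their argument.

We borrow three further ideas. Convergence of descent sequences is obtained from a Łojasiewicz inequality as in [14]. Saddles are excluded by a center-stable argument as in [15]. The use of a trace to detect unstable mixed states appears in [16]. The new ingredients are the length estimate for PBIL up to the boundary of the cube, the finiteness of the set of degenerate ratios, and the treatment of the noninvertible case $\alpha=1$.

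## 4. Dynamical systems for truncation selection

The number $N_k$ of sampled individuals in $\{y_1,\dots,y_k\}$ is binomial with parameters $\lambda$ and $b_k(p)$. Exactly $\min\{N_k,\mu\}$ of them are selected. Summation by parts gives

$$M_{\mu,\lambda}(p):=\mathsf E[\overline Y\mid p]=y_n+\sum_{k<n}\Psi(b_k(p))\,(y_k-y_{k+1}),\tag{2}$$

where $\Psi(b)=\mathsf E\min\{\mathrm{Bin}(\lambda,b)/\mu,1\}$. The expected update is $\mathcal G_{\mu,\lambda}=(1-\alpha)\,\mathrm{id}+\alpha M_{\mu,\lambda}$. For $\mu=1$ this is the operator of [3].

Given $\rho\in(0,1)$, let $M$ be the map obtained from (2) on replacing $\Psi(b)$ by $\min\{b/\rho,1\}$. It is a Lipschitz map of $Q$ into itself.

**Definition 2.** For $0<\alpha\le1$, the *system* $(\rho,\alpha)$ is the iteration of $\mathcal G=(1-\alpha)\,\mathrm{id}+\alpha M$. The system $(\rho,0)$ is the differential equation $dp/dt=M(p)-p$. A *fixed point* is a solution of $M(p)=p$. Stability means Lyapunov stability within $Q$.

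The system $(\rho,\alpha)$ is Euler's scheme for $(\rho,0)$, so it converges to it on bounded time intervals as $\alpha\to0$. In particular, a closed set that is forward invariant for all $\alpha>0$ is forward invariant for $\alpha=0$.

Let $k=k(p)$ be the index with $b_{k-1}(p)<\rho\le b_k(p)$. Write

$$z=y_k,\qquad B=\{y_1,\dots,y_{k-1}\},\qquad \tau(p)=\frac{\rho-b_{k-1}(p)}{q_z(p)}\in(0,1].$$

The *selected distribution* $S$ gives mass $q_x(p)/\rho$ to each $x\in B$, mass $\tau(p)q_z(p)/\rho$ to $z$, and no mass to other points. Its mean is $M(p)$. Hence $M(p)=M^k(p)$, where $M^k$ is the polynomial map

$$M^k(u)=z+\frac1\rho\sum_{x\in B}q_x(u)(x-z),\qquad u\in\mathbb R^l .\tag{3}$$

If $p$ lies in a face of $Q$, only vertices of that face are sampled. So each face is invariant, and the system on it is the system of the restricted function. We use this *reduction to a face* several times.

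**Lemma 1.** Let $\lambda\to\infty$ and $\mu/\lambda\to\rho$. Then $M_{\mu,\lambda}\to M$ uniformly on $Q$. If in addition $u\to p$ in $Q$ and $b_j(p)\ne\rho$ for all $j$, then $DM_{\mu,\lambda}(u)\to DM^{k(p)}(p)$.

*Proof.* We have $|\Psi(b)-\min\{b/\rho,1\}|\le\sqrt\lambda/(2\mu)+|\lambda/\mu-1/\rho|$, which gives the first claim. Moreover,

$$\Psi'(b)=\frac\lambda\mu\,P\big(\mathrm{Bin}(\lambda-1,b)\le\mu-1\big).\tag{4}$$

By Chebyshev's inequality, this tends to $1/\rho$ for $b<\rho$ and to 0 for $b>\rho$, uniformly away from $\rho$. Differentiating (2) gives the second claim. ■

## 5. Relationship between the algorithm and the dynamical system

We first show that the algorithm is captured once it is near a local optimum. This will let us pass from a finite time interval to the whole run.

**Lemma 2.** Let $\eta>0$, $\eta\le\mu/\lambda\le1-\eta$, and $r=\eta^2/1000$. Let $y$ be a local optimum and suppose that $s=\|p-y\|_1\le r$. Then $\|M_{\mu,\lambda}(p)-y\|_1\le s/2$, and PBIL started at $p$ satisfies

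$$P\big(p^{(t)}\to y\big)\ge1-\exp\big(-\mu(r-s)/\alpha\big).$$

*Proof.* Relabel the bit values so that $y=0$. Consider one generation, and define:

- $X$, the total number of ones in the selected individuals;
- $X_2$, the total number of ones in the sampled individuals that have at least two ones;
- $J$, the number of nonzero sampled individuals.

Put $\nu=\lambda-\mu$. An individual with a single one is worse than $0$, so it is selected only if all the copies of $0$ are. In that case exactly $J-\nu$ nonzero individuals are selected. Therefore $X\le X_2+(J-\nu)^+$.

An individual has at least $j$ ones with probability at most $s^j/j!$. As $e^2s\le1$, it follows that

$$\mathsf E e^{2X_2}\le\Big(1+\sum_{j\ge2}\frac{(e^2s)^j}{j!}\Big)^\lambda\le\exp(\lambda e^4s^2).$$

For $j>\nu$ we have $P(J\ge j)\le\binom\lambda js^j\le(es/\eta)^j$. Since $\nu\ge1$ and $e^3s/\eta\le1/2$,

$$\mathsf E e^{2(J-\nu)^+}\le1+\sum_{j\ge2}(e^3s/\eta)^j\le1+2e^6s^2/\eta^2 .$$

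The Cauchy–Schwarz inequality and $\lambda\le\mu/\eta$ now give

$$\log\mathsf E e^X\le(e^4/2+e^6)\,\mu s^2/\eta^2\le\mu s/2 .\tag{5}$$

By Jensen's inequality $\mathsf EX/\mu\le s/2$, which is the first claim.

Let $s_t=\|p^{(t)}\|_1$, so that $s_{t+1}=(1-\alpha)s_t+\alpha X/\mu$. Let $\sigma$ be the first time at which $s_t>r$. By (5), $\exp(\mu s_{\min\{t,\sigma\}}/\alpha)$ is a supermartingale. Hence $P(\sigma<\infty)\le\exp(-\mu(r-s)/\alpha)$. The first claim also gives $\mathsf E[s_t;\sigma>t]\le(1-\alpha/2)^ts$. This is summable, so $s_t\to0$ almost surely on $\{\sigma=\infty\}$. ■

By Lemma 1, the same contraction holds for $M$. With $\eta=\min\{\rho,1-\rho\}/2$ and $r=\eta^2/1000$,

$$\|p-y\|_1\le r\ \Longrightarrow\ \|M(p)-y\|_1\le\tfrac12\|p-y\|_1 .\tag{6}$$

Thus every local optimum is asymptotically stable in every system $(\rho,\alpha)$, and its basin of attraction is open in $Q$.

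**Theorem 1.** Let $\rho\in(0,1)$ and $\alpha_0\in[0,1]$. Suppose that the orbit of $p$ in the system $(\rho,\alpha_0)$ converges to a local optimum $y$. Then there are $\delta,c>0$ such that, whenever

$$\lambda\ge1/\delta,\qquad|\mu/\lambda-\rho|\le\delta,\qquad\alpha\in(0,1],\qquad|\alpha-\alpha_0|\le\delta,\tag{7}$$

PBIL started at $p$ converges to $y$ with probability at least $1-(2l+1)e^{-c\lambda/\alpha}$.

*Proof.* Take $\eta$ and $r$ as in (6), and $\delta\le\eta$. There is a $T>0$ such that, for every $\alpha>0$ close to $\alpha_0$, some $t_1\le T/\alpha$ satisfies $\|\mathcal G^{t_1}(p)-y\|_1\le r/4$. This follows from continuity in $\alpha$ if $\alpha_0>0$, and from the convergence of Euler's scheme if $\alpha_0=0$.

Let $\Lambda$ be an $\ell_1$ Lipschitz constant of $M-\mathrm{id}$. Put $\beta=\sup_Q\|M_{\mu,\lambda}-M\|_1$ and $\zeta_t=\overline Y^{(t)}-M_{\mu,\lambda}(p^{(t)})$. The discrete Gronwall inequality gives

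$$\|p^{(t_1)}-\mathcal G^{t_1}(p)\|_1\le e^{\Lambda T}\Big(T\beta+\max_{t\le t_1}\Big\|\alpha\sum_{j<t}\zeta_j\Big\|_1\Big).$$

By Lemma 1 we can decrease $\delta$ so that $e^{\Lambda T}T\beta\le r/8$.

Changing one sampled individual exchanges at most one selected individual. So, when the individuals are revealed one at a time, each coordinate of $\alpha\sum\zeta_j$ is embedded in a martingale with $t_1\lambda$ increments bounded by $\alpha/\mu$. Put $\varepsilon=re^{-\Lambda T}/(8l)$. By the maximal Azuma–Hoeffding inequality, some coordinate exceeds $\varepsilon$ in absolute value with probability at most $2l\exp(-\varepsilon^2\eta^2\lambda/(2T\alpha))$.

Outside this event $\|p^{(t_1)}-y\|_1\le r/2$. By Lemma 2, the algorithm then fails to converge to $y$ with probability at most $\exp(-\eta r\lambda/(2\alpha))$. ■

It remains to find the initial vectors to which Theorem 1 applies.

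## 6. The orbits of the dynamical system

For $p\in(0,1)^l$ put $d_m=p_m(1-p_m)$, and define the dual norms

$$\|v\|_p^2=\sum_mv_m^2/d_m,\qquad(\|w\|_p^*)^2=\sum_md_mw_m^2 .$$

Define also

$$H_k(u,s)=b_{k-1}(u)+s\,q_{y_k}(u),\qquad\tau_k(u)=\frac{\rho-b_{k-1}(u)}{q_{y_k}(u)} .$$

We have $\partial q_x/\partial p_m=q_x(x_m-p_m)/d_m$. Hence, for $k=k(p)$ and $v=M(p)-p$,

$$H_k(p,\tau(p))=\rho,\qquad\frac{\partial H_k}{\partial u_m}(p,\tau(p))=\frac{\rho v_m}{d_m}.\tag{8}$$

**Lemma 3.** Let $p\in(0,1)^l$, $k=k(p)$, and $v=M(p)-p$.

(i) We have $\|\nabla\tau_k(p)\|^*_p=\rho\|v\|_p/q_z(p)$ and $\nabla\tau_k(p)\cdot v=-\|v\|_p\|\nabla\tau_k(p)\|_p^*$.

(ii) Let $0<\alpha\le1$ and $p'=p+\alpha v$. Then $k(p')\le k$. If $k(p')=k$, then

$$\tau(p)-\tau(p')\ge\tfrac12\rho^{l+1}\,\alpha\|v\|_p\,\|\nabla\tau_k(p)\|_p^* .$$

*Proof.* Differentiating $H_k(u,\tau_k(u))=\rho$ and using (8) gives $\partial\tau_k/\partial p_m=-\rho v_m/(d_mq_z(p))$. This proves (i).

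For (ii), write $M_m=p_m+v_m$. Since $S\le q(p)/\rho$, every $u$ between $p_m$ and $M_m$ satisfies $u\le p_m/\rho$ and $1-u\le(1-p_m)/\rho$. Also, either $u\le p_m$ or $1-u\le1-p_m$. Consequently

$$q_z(p')\le\rho^{-l}q_z(p),\qquad u(1-u)\le d_m/\rho .\tag{9}$$

Let

$$\phi_m(\alpha)=M_m\log\frac{p_m+\alpha v_m}{p_m}+(1-M_m)\log\frac{1-p_m-\alpha v_m}{1-p_m},$$

where a term with coefficient zero is omitted. This function is concave and $\phi_m(0)=0$. So, by (9),

$$\phi_m(\alpha)\ge\alpha\phi_m(1)=\alpha\int_{p_m}^{M_m}\frac{M_m-u}{u(1-u)}\,du\ge\frac{\alpha\rho v_m^2}{2d_m}.$$

Jensen's inequality, with $Y$ distributed according to $S$, gives

$$\log\frac{H_k(p',\tau(p))}\rho=\log\mathsf E_S\frac{q_Y(p')}{q_Y(p)}\ge\sum_m\phi_m(\alpha)\ge\frac{\alpha\rho}2\|v\|_p^2 .$$

Hence $H_k(p',\tau(p))\ge\rho+\alpha\rho^2\|v\|_p^2/2$. In particular $b_k(p')\ge\rho$, that is, $k(p')\le k$.

If $k(p')=k$, subtracting $H_k(p',\tau(p'))=\rho$ gives

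$$(\tau(p)-\tau(p'))\,q_z(p')\ge\alpha\rho^2\|v\|_p^2/2 .$$

Now apply (9) and (i). ■

By reduction to a face, each closed set $\{p\in Q:b_k(p)\ge\rho\}$ is forward invariant. So $k(\cdot)$ is nonincreasing along every orbit, including those with $\alpha=0$.

We need two published results. Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A function is semialgebraic if its graph is.

**Lemma 4.**

(i) (Kurdyka and Parusiński; see [17].) Let $\varphi$ be a positive differentiable semialgebraic function on a bounded open subset of $\mathbb R^l$. There are $c,\varepsilon>0$ and $\theta\in[0,1)$ such that $|\nabla\varphi|\ge c\varphi^\theta$ wherever $\varphi<\varepsilon$.

(ii) (See [18].) A semialgebraic set is a finite union of connected smooth submanifolds. In particular, a smooth semialgebraic function has finitely many critical values.

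Part (i) does not require $\varphi$ to extend to the boundary. This matters because $\tau_k$ is singular on the boundary of $Q$.

**Theorem 2.** Let $f$ be injective, $\rho\in(0,1)$, and $\alpha\in[0,1]$.

- Every orbit of the system $(\rho,\alpha)$ converges to a fixed point.
- A fixed point in $Q$ is stable if and only if it is a local optimum.

*Proof.* We begin with convergence. Along an orbit, the smallest face containing the current point can only shrink, and $k(\cdot)$ can only decrease. So both are eventually constant. If the face is a vertex we are done. Otherwise, by reduction to a face, we may assume that the orbit lies in $(0,1)^l$ and that $k(\cdot)=k$ along it.

By Lemma 3, $\tau(p^{(t)})$ decreases to a limit $\tau_\infty\ge0$. Put $e_t=\tau(p^{(t)})-\tau_\infty$. If some $e_t$ vanishes, Lemma 3 shows that the orbit is constant from then on. So assume that $e_t>0$ for all $t$.

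Introduce the coordinates $\xi_m=\sqrt{p_m}-\sqrt{1-p_m}$. They give a semialgebraic diffeomorphism of $(0,1)^l$ onto $(-1,1)^l$, with

$$\frac{dp_m}{d\xi_m}=\frac{2\sqrt{d_m}}{\sqrt{p_m}+\sqrt{1-p_m}}\le2\sqrt{d_m}.$$

Thus $|\nabla_\xi\tau_k|\le2\|\nabla\tau_k\|_p^*$. Apply Lemma 4(i), in these coordinates, to $\tau_k-\tau_\infty$ on the open set where it is positive. For all large $t$ we get $\|\nabla\tau_k\|^*_p\ge ce_t^\theta/2$ at $p=p^{(t)}$.

Let $\alpha>0$. Since $\|v\|_p\ge|v|$, Lemma 3(ii) gives

$$e_t-e_{t+1}\ge c'e_t^\theta\,|p^{(t+1)}-p^{(t)}|$$

for some $c'>0$. By concavity,

$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)e_t^{-\theta}(e_t-e_{t+1})\ge(1-\theta)c'\,|p^{(t+1)}-p^{(t)}| .$$

For $\alpha=0$, Lemma 3(i) gives in the same way $-\frac d{dt}e_t^{1-\theta}\ge(1-\theta)c'|dp/dt|$. In both cases the orbit has finite length, so it converges. Its limit is a fixed point because $M$ is continuous.

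We turn to stability, and distinguish three kinds of fixed point $p$.

1. The point $p$ is a local optimum. It is stable by (6).

2. The point $p$ is a vertex with a better neighbor. On the edge joining them, $M$ sends the point at distance $s\le\rho$ from $p$ to the point at distance $s/\rho$. So $p$ is unstable.

3. The point $p$ is not a vertex. By reduction to a face, assume that $p\in(0,1)^l$. On the open cube put $R(u)=k(u)-1+\tau(u)$. This is the unique solution $s\in[0,n]$ of
$$\sum_jq_{y_j}(u)\min\{1,(s-j+1)^+\}=\rho .$$
The left side is continuous, and strictly increasing in $s$, so $R$ is continuous. By Lemma 3, $R$ does not increase along orbits in the open cube; for $\alpha=0$, pass to the limit in Euler's scheme. By Lemma 3(i), every fixed point in the open cube is a critical point of some $\tau_k$. Hence $R$ takes finitely many values on these fixed points, and there is a closed ball around $p$ in which all fixed points have the value $R(p)$.

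   The polynomial $h(u)=H_{k(p)}(u,\tau(p))$ is affine in each variable, hence harmonic. It is not constant, since $h(p)=\rho$ while $h$ equals 0 or 1 at every vertex other than $z$. By the maximum principle there are points $u$ arbitrarily near $p$ with $h(u)>\rho$, and so with $R(u)<R(p)$. The orbit of such a point cannot stay in the ball, because it would converge there to a fixed point with a smaller value of $R$. So $p$ is unstable. ■

Fixed points of the third kind do occur. Take $l=2$, $y_1=00$, $y_2=11$, and $\rho<1/2$. Then $(1-\rho,1-\rho)$ is fixed. So we cannot expect every orbit to reach a local optimum. The next three lemmas will show that the exceptions form a null set when $\rho$ avoids finitely many values.

**Lemma 5.** There is a finite set $E_l$ of algebraic numbers with the following property. Let $\rho\in(0,1)\setminus E_l$, let $f$ be injective, and let $p$ be a fixed point. Then $b_j(p)\ne\rho$ for all $j$. If $p$ is not a local optimum, then $DM^{k(p)}(p)$ has a real eigenvalue $\kappa>1$.

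*Proof.* Suppose first that $p$ is a vertex. Then $b_j(p)\in\{0,1\}$. By (3), $DM^{k(p)}(p)$ is diagonal, with entry $1/\rho$ for each better neighbor and 0 otherwise. The claims follow.

Otherwise $p$ lies in the relative interior of a face of positive dimension. This face contains $z$, so $M^{k(p)}$ preserves its affine hull. An eigenvalue of the restricted derivative is therefore an eigenvalue of the full one. So we may assume that $p\in(0,1)^l$.

Fix $k$, write $H=H_k$, and consider the semialgebraic subsets of $(0,1)^l\times\mathbb R$

$$\Sigma_1=\{\nabla_uH=0,\ s=1\},\qquad\Sigma_2=\{\nabla_uH=0,\ \nabla_u^2H=0\}.$$

Let $(u(t),s(t))$ be a smooth curve in $\Sigma_2$. Differentiating $\nabla_uH=0$ gives $\dot s\,\nabla q_{y_k}(u)=0$. Since $\nabla q_{y_k}$ does not vanish in the open cube, $\dot s=0$. The same is trivially true in $\Sigma_1$. Along a curve in either set,

$$\frac{dH}{dt}=\nabla_uH\cdot\dot u+\dot s\,q_{y_k}=0 .$$

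By Lemma 4(ii), $H$ takes finitely many values on $\Sigma_1\cup\Sigma_2$. These values are algebraic by the Tarski–Seidenberg theorem [18], because $H$ has integer coefficients. Let $E_l$ be the set of all these values, over all dimensions up to $l$, all rankings, and all $k$.

Now let $\rho\notin E_l$ and $k=k(p)$. By (8), $H=\rho$ and $\nabla_uH=0$ at $(p,\tau(p))$. So this point lies in neither $\Sigma_1$ nor $\Sigma_2$. The first fact gives $\tau(p)<1$, and hence $b_j(p)\ne\rho$ for all $j$.

To use the second fact, recall that $S$ has mean $p$. For $m\ne m'$,

$$\frac{\partial^2H}{\partial u_m\partial u_{m'}}(p,\tau(p))=\frac{\rho\,\mathrm{Cov}_S(Y_m,Y_{m'})}{d_md_{m'}},$$

and the diagonal second derivatives vanish. So some pair of distinct bits is correlated under $S$. On the other hand, (3) gives for all $m,m'$

$$\frac{\partial M^k_m}{\partial u_{m'}}(p)=\frac{\mathsf E_S[(Y_m-z_m)(Y_{m'}-p_{m'})]}{d_{m'}}=\frac{\mathrm{Cov}_S(Y_m,Y_{m'})}{d_{m'}} .$$

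As $\mathrm{Var}_S(Y_m)=d_m$, the matrix $DM^k(p)$ is similar to the correlation matrix of $S$. That matrix is symmetric, has unit diagonal, and is not the identity. Its largest eigenvalue therefore exceeds 1. ■

The following lemma is a standard form of the center-stable manifold theorem. We include the short proof because our maps need not be invertible.

**Lemma 6.** Let $F$ be a $C^1$ map defined near a fixed point $p$ in a finite-dimensional affine space. Suppose that $A=DF(p)$ has an eigenvalue of modulus greater than 1. Then $p$ has a neighborhood $U$ such that the points whose forward orbits stay in $U$ form a null set.

*Proof.* Split the space into $A$-invariant subspaces $V_+\ne\{0\}$ and $V_-$, corresponding to the eigenvalues of modulus greater than 1 and at most 1. Choose norms and numbers $1<a_-<a_+$ such that $\|Ax\|\ge a_+\|x\|$ on $V_+$ and $\|Ax\|\le a_-\|x\|$ on $V_-$. Use the maximum norm on the sum. Let $U$ be a ball around $p$ on which $F-A$ has Lipschitz constant at most $(a_+-a_-)/2$.

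Suppose that $u,w\in U$ satisfy $\|(u-w)_+\|\ge\|(u-w)_-\|$. Then their images satisfy the same inequality, and the left side is multiplied by at least $(a_++a_-)/2>1$. So two distinct points whose orbits both stay in $U$ must satisfy $\|(u-w)_+\|<\|(u-w)_-\|$. The set of such points is thus a Lipschitz graph over a subset of $V_-$, and it is null. ■

For $0<\alpha\le1$, let $\mathcal G_k=(1-\alpha)\,\mathrm{id}+\alpha M^k$. Let $L_k=\mathbb R^l$ if $\alpha<1$, and let $L_k$ be the affine hull of $y_1,\dots,y_k$ if $\alpha=1$. In both cases $\mathcal G_k$ takes its values in $L_k$, and $L_k\subseteq L_{k+1}\subseteq\dots\subseteq L_n=\mathbb R^l$.

**Lemma 7.** Let $2\le k\le j\le n$. The preimage of a null subset of $L_k$ under $\mathcal G_k:L_j\to L_k$ is null in $L_j$.

*Proof.* It is enough to find one point where the derivative of $\mathcal G_k:L_k\to L_k$ is nonsingular. The polynomial map $\mathcal G_k:L_j\to L_k$ is then a submersion outside a proper algebraic subset, and the claim follows.

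If $\alpha<1$, take the point $z=y_k$. There $D\mathcal G_k$ is diagonal, with entries at least $1-\alpha$.

Let $\alpha=1$. Let $W$ be the span of the vectors $x-z$ with $x\in B$, and let $w$ be their average. Take $p=z+\varepsilon w$ with $0<\varepsilon<1$. Let $I$ be the set of coordinates on which $y_1,\dots,y_k$ do not all agree. Then $0<p_m<1$ for $m\in I$, and $q_x(p)>0$ for $x\in B$.

Suppose that $DM^k(p)u=0$ for some nonzero $u\in W$. Consider the vector with entries $u_m/d_m$ on $I$ and 0 elsewhere. Its inner product with $u$ is positive, so its orthogonal projection $a$ onto $W$ is nonzero. Since $x-p\in W$ for $x\in B$, differentiating (3) gives

$$\sum_{x\in B}q_x(p)\,\big(a\cdot(x-z)-\gamma\big)(x-z)=0,\qquad\gamma=\varepsilon\,a\cdot w .$$

These are normal equations. They say that $a=\gamma\hat a$, where $\hat a\in W$ is the least squares solution, with weights $q_x(p)$, of the system $\hat a\cdot(x-z)=1$, $x\in B$.

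By Cramer's rule and the Cauchy–Binet formula, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems [19]. Hence $|\hat a|\le K$ for a constant $K$ independent of the weights, and so of $\varepsilon$. It follows that $|a|\le K\varepsilon|w||a|$, which is impossible for small $\varepsilon$. ■

We can now prove the main result.

**Theorem 3.** Let $f$ be injective, $\rho\in(0,1)\setminus E_l$, and $\alpha\in[0,1]$. The initial vectors whose orbits in the system $(\rho,\alpha)$ converge to a local optimum form an open subset of $Q$ of measure 1.

*Proof.* Openness follows from (6). Let $Z$ be the set of fixed points that are not local optima. By Theorem 2, it suffices to show that the initial vectors whose orbits converge to a point of $Z$ form a null set.

Let $p\in Z$ and $k=k(p)$. Then $k\ge2$, since $M^1$ is constantly equal to $y_1$. By Lemma 5, $k(\cdot)=k$ near $p$, and $DM^k(p)$ has an eigenvalue $\kappa>1$.

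Suppose that $\alpha>0$. The map $\mathcal G_k:L_k\to L_k$ fixes $p$, and its derivative there has the eigenvalue $1+\alpha(\kappa-1)>1$. When $\alpha=1$ this uses the fact that the eigenvector lies in the range of $DM^k(p)$, and so is parallel to $L_k$. By Lemma 6 there is an open neighborhood $U$ of $p$ in $\mathbb R^l$ with two properties:

- $k(\cdot)=k$ on $U\cap Q$;
- the set $\mathcal N$ of points of $L_k$ whose $\mathcal G_k$-orbits stay in $U$ is null in $L_k$.

Countably many such neighborhoods cover $Z$. An orbit converging to a point of $Z$ eventually stays in one of them. Since $k(\cdot)$ is nonincreasing, its initial vector $u$ satisfies

$$\mathcal G_{k_t}\circ\dots\circ\mathcal G_{k_0}(u)\in\mathcal N$$

for the corresponding $\mathcal N$ and some sequence $n\ge k_0\ge\dots\ge k_t=k$. By repeated use of Lemma 7, each such condition defines a null subset of $\mathbb R^l$. There are only countably many conditions.

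Suppose now that $\alpha=0$. Apply Lemma 6 to the time-one map of the polynomial field $M^k-\mathrm{id}$, whose derivative at $p$ has the eigenvalue $e^{\kappa-1}>1$. As before, an orbit converging to a point of $Z$ belongs, at some integer time, to one of countably many null sets. By Gronwall's inequality, each time-$t$ map of the system has a Lipschitz inverse on its image. So the preimages of these null sets are null. ■

Every transcendental ratio, for example $\rho=1/e$, is admissible in all dimensions, and so are all but finitely many rational ratios in a given dimension. We now return to finite populations.

**Theorem 4.** Let $f$ be injective and $\alpha\in(0,1]$.

- For all $1\le\mu<\lambda$, every vertex is a fixed point of $\mathcal G_{\mu,\lambda}$, and it is stable if and only if it is a local optimum.
- For each $\rho\in(0,1)\setminus E_l$ there is a $\delta>0$, depending only on $l$ and $\rho$, with the following property. If $\lambda\ge1/\delta$ and $|\mu/\lambda-\rho|\le\delta$, then the local optima are the only stable fixed points of $\mathcal G_{\mu,\lambda}$ in $Q$.

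*Proof.* Vertices are fixed because faces are invariant. Local optima are stable by Lemma 2. On the edge from a vertex to a better neighbor, (2) shows that $M_{\mu,\lambda}$ sends distance $s$ to distance $\Psi(s)$. By (4), $\Psi'(0)=\lambda/\mu>1$, so the vertex is unstable. This proves the first part.

For the second part, we claim that for small $\delta$ the matrix $DM_{\mu,\lambda}(u)$ has an eigenvalue with real part greater than 1 at every fixed point $u$ that is not a local optimum. Given the claim, $D\mathcal G_{\mu,\lambda}(u)$ has an eigenvalue of modulus greater than 1 for every $\alpha\in(0,1]$. Lemma 6 then shows that $u$ is unstable, because every neighborhood of $u$ in $Q$ has positive measure.

Suppose that the claim fails. There are finitely many rankings, so for one function $f$ there is a sequence of counterexamples with $\lambda\to\infty$, $\mu/\lambda\to\rho$, and $u\to p$. By Lemma 1, $M(p)=p$. By Lemma 2, the points $u$ stay a fixed distance away from the local optima, so $p$ is not one. By Lemmas 1 and 5, $DM_{\mu,\lambda}(u)$ converges to a matrix with an eigenvalue $\kappa>1$. This contradicts the continuity of the spectrum. ■

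The case $\mu=1$ of the first part is Theorem 3 of [3]. Finally, we combine Theorems 1 and 3.

**Corollary 1.** Let $f$ be injective, $\rho\in(0,1)\setminus E_l$, and $\alpha_0\in[0,1]$.

- For almost every $p\in Q$ there are a local optimum $y$ and constants $\delta,c>0$ such that, under (7), PBIL started at $p$ converges to $y$ with probability at least $1-(2l+1)e^{-c\lambda/\alpha}$.
- Let the initial vector be drawn from an absolutely continuous distribution $\pi$ on $Q$. As $\lambda\to\infty$, $\mu/\lambda\to\rho$, and $\alpha\to\alpha_0$, the probability of convergence to each local optimum tends to the $\pi$-measure of its basin in the system $(\rho,\alpha_0)$. These limits add up to 1.

If $f$ is unimodal, the local optimum in both statements is the global optimum.

*Proof.* The first statement follows from Theorems 1 and 3. The second follows from the first by dominated convergence. ■

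The choice $\alpha_0=1$ covers UMDA. The choice $\alpha_0=0$ covers the regime of [3], in which the population is finite and fixed (here, large enough) while $\alpha\to0$.

## 7. Conclusions and future work

We have extended the stability theorem of [3] from the vertices to the whole cube, for large populations. We have also shown that, in the infinite-population system, all orbits converge. For all but finitely many selection ratios almost all of them reach a local optimum, and with a large enough population the random algorithm does so with high probability.

Several questions remain. We do not know whether Theorem 3 holds for $\rho\in E_l$. We have no explicit bound on the population size that a given initial vector requires, and we make no global claim for small populations such as $\mu=1$. Lastly, an almost-everywhere statement does not cover one prescribed vector such as $(1/2,\dots,1/2)$, although it covers any perturbation of it that has a density.
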